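# A Short Inductive Proof for the Redundant Klee-Minty Construction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nematollahi and Terlaky added $O(n2^{2n})$ redundant constraints, parallel to the coordinate hyperplanes, to the Klee-Minty $n$-cube, and showed that the central path then follows the simplex path past all $2^n$ vertices. We give a simpler proof for the same problem with the same parameters. One three-line induction locates the analytic center, bends the path, and supplies the starting point for the complexity analysis. Both iteration bounds follow. A short-step method started at that point needs $O(n^{3/2}2^n)$ iterations, and any method that starts there and stays in the given neighborhood of the simplex path needs $\Omega(2^n)$. If the squashing factor may vary with the coordinate, the same proof needs only $O(2^{2n})$ constraints.

**Key words:** Linear programming, Klee-Minty cube, central path, redundant constraints, iteration complexity.

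## 1 Introduction

Klee and Minty [7] deformed the $n$-dimensional cube so that the simplex method can be led through all of its $2^n$ vertices. The *interior point methods* that grew out of Karmarkar's work [6] avoid the boundary, and most of them track the *central path*. For a problem with $N$ inequalities, the short-step methods reduce the duality gap by a constant factor in $O(\sqrt N)$ iterations [11, 12].

The central path depends on the inequalities and not just on the set they describe. Deza, Nematollahi, Peyghami and Terlaky [3] used redundant inequalities to push it close to every vertex of the Klee-Minty cube. Their count $N=O(n^22^{6n})$ was lowered to $O(n2^{3n})$ in [5] and to $O(n^32^{2n})$ in [4]. Nematollahi and Terlaky [9] reached $O(n2^{2n})$ with constraints parallel to the coordinate hyperplanes. Later variants make all redundant constraints touch the cube [10], or force $N^{1/2-\epsilon}$ iterations of a predictor-corrector method [8]. Tropical methods give exponential lower bounds with few constraints but very large coefficients [1, 2].

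The proof in [9] solves a triangular system for the multiplicities, rounds the solution by an argument from [4], and derives a doubly indexed family of inequalities. It then eliminates variables three times: for the path, for the analytic center and, in the dual problem, for the starting point.

In this paper all of these steps are replaced by Lemma 3.1. Its idea is that the first $k$ coordinates of a central point form a central point of the $k$-dimensional problem, with another barrier parameter. The three statements then become one: *if the barrier parameter at level $k$ is large, the first $k$ coordinates are near the top vertex of the $k$-cube.* After a rescaling, this follows by carrying a single inequality from each coordinate to the preceding one.

The construction, the neighborhoods, and the use of the optimality conditions with $0<x_k<1$ are taken from [9]. Unrolling our induction gives a signed sum of the kind used there. The contribution here is the invariant, which makes those sums and their supporting lemmas unnecessary. Geometrically shrinking neighborhoods go back to the earlier constructions [3, 4]. The recursion into two copies of a lower-dimensional path is Klee and Minty's, and it is used for tropical central paths in [2]. We formulate the lower bound by counting segments, as in [1, 2].

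Section 2 describes the problem and states the results, and Section 3 proves them.

## 2 Notations and the Main Results

Let $n\ge2$, $\tau=\frac{n}{2(n+1)}$ and $0<\delta\le\frac1{4(n+1)}$. With $x_0=0$, put
$$s_k=x_k-\tau x_{k-1},\qquad \bar s_k=1-x_k-\tau x_{k-1},\qquad k=1,\dots,n.$$
The Klee-Minty cube $\mathcal C\subset[0,1]^n$ is the set where all these slacks are nonnegative. The problem $\mathcal C^n$ is
$$\begin{array}{lll}\min & x_n\\ \text{subject to}& s_k\ge0,\ \ \bar s_k\ge0 & \text{for } k=1,\dots,n,\\ & d_k+x_k\ge0 & \text{repeated } h_k \text{ times, for } k=1,\dots,n.\end{array}$$
It has $N=2n+\sum_kh_k$ inequalities, and the origin is its only optimal solution. The distances are $d_k=\tau^{-(n-k)/2}$ for $k<n$, and $d_n=0$. Writing $\delta_k=\tau^{k-1}\delta$, the multiplicities are given by
$$t_1=4,\qquad t_{k+1}=\Big(2+\frac1{d_k}\Big)t_k,\qquad h_k=\Big\lfloor\frac{(1+d_k)\,t_k}{\delta_k}\Big\rfloor. \tag{1}$$
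These are exactly the parameters of [9].

For $0<\mu\le\infty$, let $x(\mu)$ be the maximizer over the interior of $\mathcal C$ of
$$-\frac{x_n}{\mu}+\sum_{k=1}^n\big(\ln s_k+\ln\bar s_k+h_k\ln(d_k+x_k)\big).$$
These points form the central path $\mathcal P$, and $\chi^n=x(\infty)$ is the analytic center. We use two standard facts [11, 12].

* **(F1)** The point $x(\mu)$ depends continuously on $1/\mu\ge0$ and tends to the optimal solution as $\mu\to0$.
* **(F2)** Started at the primal-dual central point with parameter $\mu^0$, the short-step path-following method reaches a feasible pair with duality gap at most $\epsilon$ in $O(\sqrt N\ln(N\mu^0/\epsilon))$ iterations.

For $S\subseteq\{1,\dots,k\}$ define
$$\mathcal N^k_\delta(S)=\{x\in\mathcal C:\ \bar s_j\le\delta\text{ for }j\in S,\ \ s_j\le\delta\text{ for the other }j\le k\}.$$
The vertices of $\mathcal C$ are the points $v^S$ with $\{v^S\}=\mathcal N_0^n(S)$, and $\mathcal N^n_\delta(S)$ is the $\delta$-neighborhood of $v^S$. These neighborhoods are pairwise disjoint, because on $\mathcal C$
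$$s_k+\bar s_k\ge1-2\tau>2\delta. \tag{2}$$
The simplex path lists the vertices by decreasing $x_n$. This is the order $G_n$, where $G_1=(\{1\},\emptyset)$ and $G_k$ consists of $G_{k-1}$ reversed, with $k$ added to each set, followed by $G_{k-1}$. Finally, let
$$\begin{aligned}C^k_\delta&=\{x\in\mathcal C:\ s_k\ge\delta,\ \bar s_k\ge\delta\},\\ \hat C^k_\delta&=\{x\in\mathcal C:\ \bar s_k<\delta,\ \ s_j<\delta\text{ for }j<k\},\\ \hat B^k_\delta&=\{x\in\mathcal C:\ s_j<\delta\text{ for }j\le k\}.\end{aligned}$$
The $\delta$-neighborhood of the simplex path, as defined in [9], is
$$P_\delta=\{x\in\mathcal C:\ \text{for } k=2,\dots,n,\ \ x\in C_\delta^k\text{ implies }x\in\hat C_\delta^{k-1}\}.$$

**Proposition 2.1.** *We have $x(\mu)\in\hat C^n_\delta$ for all $\mu\ge\tau^{n-1}\delta$. In particular, $\chi^n$ lies in the $\delta$-neighborhood of $v^{\{n\}}$.*

**Proposition 2.2.** *We have $\mathcal P\subset P_\delta$, and $\mathcal P$ meets the $\delta$-neighborhoods of all $2^n$ vertices in the order of the simplex path.*

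In [9] the iteration lower bound is obtained by counting the $2^n-2$ turns of the path. The next statement makes explicit what is assumed about the method.

**Corollary 2.3.** *A polygonal curve in $P_\delta$ from $\hat C^n_\delta$ to a point with $x_n\le\frac12$ has at least $2^{n-2}$ segments. Hence a method that starts in $\hat C^n_\delta$, and keeps the segments joining its iterates in $P_\delta$, needs $\Omega(2^n)$ iterations.*

**Proposition 2.4.** *We have $4^n/\delta\le N\le2n+40\cdot4^n/\delta$. For $\delta=\frac1{4(n+1)}$ this gives $N=\Theta(n2^{2n})$.*

*Proof.* Since $1/d_i\le2^{-(n-i)/2}$ for $i<n$,
$$2^{k+1}\le t_k\le2^{k+1}\exp\Big(\tfrac12\sum_{j\ge1}2^{-j/2}\Big)<7\cdot2^k. \tag{3}$$
Also $1+d_k\le2\tau^{k-n}$ and $2^{n-1}\le\tau^{1-n}<e2^{n-1}$. Thus $h_k\le20\cdot2^{n+k}/\delta$ and $h_n>4^n/\delta-1$. Summing over $k$ gives the claim. □

**Proposition 2.5.** *Let $\delta=\frac1{4(n+1)}$. Started at $x(\tau^{n-1}\delta)\in\hat C^n_\delta$, the short-step method followed by rounding finds the optimal vertex in $O(n^{3/2}2^n)$ iterations.*

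**Remark 2.6.** For $\delta=\frac1{4(n+1)}$, the bounds of Corollary 2.3 and Proposition 2.5 read $\Omega(\sqrt{N/\ln N})$ and $O(\sqrt N\ln N)$.

The statements above are the results of [9]. Two supplements, which are not needed for them, come from the same induction.

For the first, index all $N$ slacks as $\sigma_i$ and the dual variables as $y_i$. The usual *$\ell_2$-neighborhood of radius $\beta$* consists of strictly feasible primal-dual pairs satisfying $\sum_i(y_i\sigma_i/\mu-1)^2\le\beta^2$ for some $\mu>0$.

**Proposition 2.7.** *Fix $0<\beta<1$. For all sufficiently large $n$, the primal part of this neighborhood lies in $P_\delta$. So Corollary 2.3 applies to every method that starts in $\hat C^n_\delta$ and whose steps stay in this neighborhood.*

**Proposition 2.8.** *In the $k$-th pair of cube constraints replace $\tau$ by $\tau_k=\frac{2^{k-1}-1}{2^k-1}$. Take $\delta_k=\frac1{4(2^k-1)}$ and $d_k=2^{n-k}-1$ in (1), and define the neighborhoods with $\delta_k$ in place of $\delta$ for the $k$-th pair. Then $N\le32\cdot4^n$, and the central path meets the $2^n$ pairwise disjoint vertex neighborhoods in the order of the simplex path.*

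## 3 Proofs of the Results

### 3.1 The Key Lemma and the Main Theorem

At a point $x(\mu)$ define the positive numbers
$$a_k=\frac{\delta_k}{s_k},\qquad b_k=\frac{\delta_k}{\bar s_k},\qquad w_k=\frac{\delta_kh_k}{d_k+x_k}.$$
Set the derivative of the barrier function with respect to $x_k$ to zero and multiply by $\delta_k$. Since $\tau\delta_k=\delta_{k+1}$, this gives
$$a_k-b_k+w_k=p_k,\qquad\text{where}\quad p_k=\begin{cases}a_{k+1}+b_{k+1}&\text{if }k<n,\\ \delta_n/\mu&\text{if }k=n.\end{cases} \tag{4}$$
The first $k$ of these equations say that $(x_1,\dots,x_k)$ is central for the problem truncated to dimension $k$, with barrier parameter $\delta_k/p_k$.

From $0<x_k<1$ and (1) we get
$$w_k>t_k-\delta_k\quad(k\le n),\qquad\quad w_k<\Big(1+\frac1{d_k}\Big)t_k=t_{k+1}-t_k\quad(k<n). \tag{5}$$

**Lemma 3.1.** *Let $1\le k\le n$. If $p_k\le2$, then $\bar s_k<\delta_k$ and $s_j<\delta_j$ for all $j<k$.*

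*Proof.* By (4) and (5), $b_k>w_k-p_k>t_k-3$. If $j<k$ and one of $a_{j+1},b_{j+1}$ exceeds $t_{j+1}-3$, then so does $p_j$, and
$$a_j>p_j-w_j>(t_{j+1}-3)-(t_{j+1}-t_j)=t_j-3.$$
By downward induction this holds for all $j<k$. Every $t_j$ is at least $4$, so $b_k>1$ and $a_j>1$ for $j<k$. □

The main theorem [9, Theorem 3.6] follows, with the narrower widths $\delta_k\le\delta$.

**Theorem 3.2.** *Let $2\le k\le n$. At every point of $\mathcal P$ with $s_k,\bar s_k\ge\delta_k$, we have $\bar s_{k-1}<\delta_{k-1}$ and $s_j<\delta_j$ for $j<k-1$. In particular, $C^k_\delta\cap\mathcal P\subset\hat C^{k-1}_\delta$.*

*Proof.* Here $p_{k-1}=a_k+b_k\le2$, so Lemma 3.1 applies. □

### 3.2 Proofs of Propositions 2.1 and 2.5

If $\mu\ge\delta_n=\tau^{n-1}\delta$, then $p_n\le1$. Lemma 3.1 with $k=n$ gives Proposition 2.1. □

For Proposition 2.5, apply (F2) with $\mu^0=\epsilon=\delta_n$. After $O(\sqrt N\ln N)=O(n^{3/2}2^n)$ iterations we have $x_n\le\delta_n$. Hence $x_k\le\tau^{k-n}x_n\le\delta_k<\frac12$, which means $s_k<\bar s_k$, for every $k$. Rounding the smaller slack of each pair to zero yields the origin. □

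### 3.3 Proofs of Proposition 2.2 and Corollary 2.3

Theorem 3.2 says that $\mathcal P\subset P_\delta$. What remains is a property of the set $P_\delta$ alone. It is left implicit in [9], and we prove it for completeness.

**Lemma 3.3.** *A continuous curve in $P_\delta$ from $\hat C^k_\delta$ to $\hat B^k_\delta$ meets all the sets $\mathcal N^k_\delta(S)$, in the order $G_k$.*

*Proof.* For $k=1$, use the two endpoints. Let $k>1$. By (2), the curve has a first point $u$ with $\bar s_k=\delta$ and, after it, a last point $u'$ with $s_k=\delta$. Both lie in $C^k_\delta$ by (2), hence in $\hat C^{k-1}_\delta$. Both endpoints of the curve lie in $\hat B^{k-1}_\delta$.

Apply the induction hypothesis to the piece before $u$, traversed backwards, and to the piece after $u'$. On the first piece $\bar s_k\le\delta$, and on the second $s_k\le\delta$. This gives the two halves of $G_k$. □

By Proposition 2.1 and (F1), the central path runs from $\hat C^n_\delta$ into $\hat B^n_\delta$. Lemma 3.3 with $k=n$ completes the proof of Proposition 2.2. □

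In Corollary 2.3, the final point has $\bar s_n\ge s_n$, so $\bar s_n>\delta$ by (2). The first point of the curve with $\bar s_n=\delta$ lies in $C^n_\delta$, hence in $\hat C^{n-1}_\delta$. Apply Lemma 3.3 with $k=n-1$ to the piece before this point, traversed backwards.

Along $G_{n-1}$ the element $1$ enters or leaves the set $2^{n-2}$ times. So $x_1$ makes at least $2^{n-2}$ alternating passages between $[0,\delta]$ and $[1-\delta,1]$. Since $x_1$ is monotone on each segment, there are at least $2^{n-2}$ segments. □

### 3.4 Proofs of the Supplementary Propositions 2.7 and 2.8

*Proof of Proposition 2.7.* Write $y_i=\mu(1+\epsilon_i)/\sigma_i$ with $\|\epsilon\|_2\le\beta$. For $k<n$, the $k$-th dual equation multiplied by $\delta_k/\mu$ has the form (4), with positive numbers $a_k'\le(1+\beta)a_k$, $b_k'\le(1+\beta)b_k$ and $w'_k$ in place of $a_k$, $b_k$ and $w_k$. By the Cauchy-Schwarz inequality, (1) and (3),
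$$|w'_k-w_k|\le\frac{\delta_k\sqrt{h_k}}{d_k}\le\sqrt{\frac{2\delta_kt_k}{d_k}}\le\sqrt{\frac{28\,\delta}{d_k}}.$$
As $d_k\ge2^{(n-k)/2}$, the total error $E=\sum_{k<n}|w_k'-w_k|$ is $O(\sqrt\delta)$.

Let $k<n$ and $x\in C^{k+1}_\delta$. Then $a'_{k+1}+b'_{k+1}\le2\tau^k(1+\beta)\le1+\beta$. Run the induction of Lemma 3.1, losing at most $|w_j'-w_j|$ at level $j$. It shows that $b_k'$ and all $a_j'$ with $j<k$ exceed $4-\delta-(1+\beta)-E$. For large $n$ this is at least $1+\beta$. Therefore $b_k>1$ and $a_j>1$ for $j<k$, so $x\in\hat C^k_\delta$. □

*Proof of Proposition 2.8.* We have $\tau_{k+1}\delta_k=\delta_{k+1}$, so (4) and (5) hold as before. The inequality $s_k+\bar s_k\ge1-2\tau_k=4\delta_k$ replaces (2). The proofs of Lemma 3.1, Theorem 3.2 and Lemma 3.3 use nothing else, so the claim about the path follows as in Section 3.3.

The recursion (1) telescopes to $t_k=4(2^n-1)/(2^{n-k+1}-1)$. Thus $(1+d_k)t_k\le4(2^n-1)$ and $h_k\le16(2^n-1)(2^k-1)$. Summing over $k$ gives $N\le32\cdot4^n$. □
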